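# THE SHARP LOSS OF AFFINE DECISION RULES IN MULTI-STAGE LINEAR PROGRAMS WITH MEAN-SUPPORT AMBIGUITY

Claude

*Autonomous unpublished manuscript*

**Abstract:** Affine decision rules make distributionally robust linear programs tractable for any number of stages. We determine how much they can lose when the recourse is fixed and each stage has a box support with the mean at its center. The loss is the factor by which the uncertainty must be magnified before the optimal unrestricted policy costs as much as the optimal affine rule for the original problem. Suppose that there are $N$ random parameters, at most $r$ in each stage, and that consecutive stages are linked by matrices of rank at most $d$, where $1\le r,d\le N$. We prove that the worst-case factor is, up to absolute constants,

$$r+d^{2/3}N^{1/3}+\frac{\sqrt{dN}}{(\log 2d)^{1/4}} .$$

The examples attaining this order have relatively complete recourse, and in them the factor is also the ratio of the optimal costs. Even for $r=d=1$, polynomially many auxiliary random variables, chosen independently of the program data, can improve the order $\sqrt N$ by at most $\sqrt{\log N}$.

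**Keywords:** *distributionally robust optimization, affine decision rules, multi-stage programming, lower bounds*

**Mathematics Subject Classification:** *90C15; 90C47; 46B09*

## 1 Introduction

Li, Sun, Teo, Yu and Zhang [12] convert a stagewise independent, distributionally robust three-stage linear program into a conic program. They do so by restricting the recourse decisions to the affine rules of [2]. They point out that the analysis extends to more stages, and that auxiliary random variables can weaken the restriction. In this paper we find how accurate the extension is in the worst case, and we limit what auxiliary variables can add.

The model is as follows. A decision $x_0$ is chosen from a polyhedron $\mathcal X_0$. For $t=1,\dots,T$, a vector $z_t\in\mathbb R^{r_t}$ is revealed and a decision $x_t(z_1,\dots,z_t)$ is taken, so that $T=2$ gives three stages. Let $N=\sum_t r_t$. For $\lambda>0$ define

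$$V(\lambda)=\inf_{x}\ \sup_{\mathbb P\in\mathcal P(\lambda)}\mathbb E_{\mathbb P}\sum_{t=0}^T c_t^\top x_t . \tag{1.1}$$

The infimum is over bounded Borel policies that satisfy

$$A_t(z_t)x_0+B_tx_{t-1}+C_tx_t=b_t(z_t),\quad x_t\ge0,\quad t=1,\dots,T, \tag{1.2}$$

for all $z\in[-\lambda,\lambda]^N$. Here $A_t$ and $b_t$ are affine and $B_1=0$. The set $\mathcal P(\lambda)$ consists of the laws on this box under which each $z_t$ has conditional mean zero given the past. This is the policy form of the nested model of [12], with mean-support ambiguity sets after centering and scaling.

Let $V_{\rm aff}$ be the value for $\lambda=1$ when the policies must be affine. It is the value of a linear program, and $V(1)\le V_{\rm aff}$. As in [3], we measure conservatism by enlarging the uncertainty. Define $\Lambda(N,r,d)$ as the infimum of those $\lambda$ for which

$$V_{\rm aff}\le V(\lambda)$$

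holds in every instance with $N$ parameters, $r_t\le r$ and $\operatorname{rank}B_t\le d$. The number $d$ counts the quantities carried from one stage to the next. In the steel purchase example of [12], only the stock of steel is carried, so $d=1$.

Our main result is that, for $1\le r,d\le N$,

$$\Lambda(N,r,d)\ \asymp\ \psi(N,r,d):=r+d^{2/3}N^{1/3}+\frac{\sqrt{dN}}{(\log 2d)^{1/4}}, \tag{1.3}$$

with absolute constants. The upper bound does not depend on the data or on the numbers of variables and constraints. With three stages we have $N\le2r$, so only the first term is visible. For fixed $r$ and $d$, the loss grows as $\sqrt N$.

Earlier guarantees concern other settings. Affine rules are optimal for a class of scalar worst-case problems [5], and for distributionally robust control with decomposable action and ambiguity sets [13]. Leclère [9] characterizes their universal exactness in two stages, including under mean-support ambiguity. He also gives an example with a gap linear in the dimension, and our term $r$ comes from its analogue on a box. Square-root cost ratios are known for worst-case covering problems with nonnegative right-hand sides, for affine rules in two stages [4] and for piecewise affine rules in several stages [15]. The bounds of [8] are computed instance by instance. We know of no earlier bound for (1.1) in terms of the rank of the linking matrices.

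Section 2 collects the tools and reduces the upper bound to an inequality about impulse responses. Section 3 proves that inequality. Section 4 constructs the matching examples and treats auxiliary variables.

## 2 Preliminaries on the Problem Data

### 2.1 Notations

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms. The symbol $\log$ has base two. The relations $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants.

The parameters are numbered $1,\dots,N$ in chronological order, and $t(j)$ is the stage of parameter $j$. For $f\in\mathbb R^N$, $f_j$ is a coordinate and $f_{[t]}$ is the block of stage $t$. The vector $\zeta$ is uniform on $\{-1,1\}^N$, and $\mathcal F_t$ is generated by $\zeta_{[1]},\dots,\zeta_{[t]}$.

We write $Y=O_P(\beta)$ if, for every $\tau>0$, we have $\mathbb P(|Y|>\kappa_\tau\beta)\le\tau$ with $\kappa_\tau$ depending only on $\tau$. This follows from $\mathbb E|Y|\lesssim\beta$. Such bounds can be added and multiplied a bounded number of times. A deterministic number that is $O_P(\beta)$ has absolute value $\lesssim\beta$.

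### 2.2 Related theorems

Besides the inequalities of Doob and Azuma–Hoeffding, we use three known results.

**Lemma 2.1** (Kahane's inequality [10, Theorem 4.7]). *For finitely many $f^i\in\mathbb R^N$ and $Y=\max_i|\zeta^\top f^i|$, we have $(\mathbb EY^2)^{1/2}\lesssim(\mathbb E\sqrt Y)^2$.*

**Lemma 2.2** (Talagrand's minoration [14, Section 5.3]). *Suppose that $f^1,\dots,f^m\in\mathbb R^N$ have pairwise Euclidean distances at least $\varepsilon$ and that $\|f^i\|_\infty\le\bar a$. Then*
$$\mathbb E\max_i\zeta^\top f^i\gtrsim\min\{\varepsilon\sqrt{\log m},\ \varepsilon^2/\bar a\}.$$

**Lemma 2.3** (Kashin [7], Garnaev and Gluskin [6]). *For $1\le k\le n$ there is a $k$-dimensional subspace $E\subset\mathbb R^n$ such that, for all $u\in\mathbb R^n$,*
$$\min_{\xi\in E}\|u-\xi\|_\infty\lesssim\sqrt{\frac{1+\log(n/k)}{k}}\;|u| .$$

### 2.3 Affine rules and impulse responses

Fix $x_0$ and write $b_t(z_t)-A_t(z_t)x_0=\bar b_t+D_tz_t$. Consider the homogeneous system

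$$B_tv_{t-1}+C_tv_t=D_tz_t,\quad t=1,\dots,T,\qquad v_0=0, \tag{2.1}$$

without sign constraints. A *response* is a random solution $v$ of (2.1) for $z=\zeta$ such that each $v_t$ is $\mathcal F_t$-measurable.

Let $\mathcal V_j$ be the set of deterministic solutions that vanish before stage $t(j)$, when $z$ is the $j$th unit vector. Put

$$a_j=\min\{\|v^j\|_1: v^j\in\mathcal V_j\}.$$

If $v$ is a response, then $\mathbb E[\zeta_jv]\in\mathcal V_j$. Therefore

$$a_j\le\mathbb E\|v\|_1 . \tag{2.2}$$

**Lemma 2.4.** *Suppose that $\sum_ja_j\le\lambda\,\mathbb E\|v\|_1$ for every system (2.1) with parameters $(N,r,d)$ and every response $v$. Then $V_{\rm aff}\le V(\lambda)$ in every instance with these parameters.*

*Proof.* Take a policy $x$ that is feasible on $[-\lambda,\lambda]^N$, and keep its $x_0$. For the later stages put
$$\bar x=\mathbb E\,x(\lambda\zeta),\qquad v=\frac{x(\lambda\zeta)-x(-\lambda\zeta)}{2\lambda}.$$
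Then $v$ is a response. Let $\operatorname{abs}$ denote the componentwise absolute value. Since $x\ge0$, we have $\lambda\,\mathbb E\operatorname{abs}(v)\le\bar x$.

We claim that $\bar x$ belongs to the nonempty polyhedron
$$\mathcal S=\Big\{s: s\ge\sum_j\operatorname{abs}(v^j)\text{ for some }v^j\in\mathcal V_j\Big\}.$$
Otherwise some $w\ge0$ satisfies $w^\top\bar x<\inf_{s\in\mathcal S}w^\top s$. Since $\mathcal S$ lies in the nonnegative orthant, we may increase $w$ slightly and assume $w>0$. Rescaling the variables by $w$ does not change the ranks of the $B_t$. The hypothesis for the rescaled system gives
$$\inf_{s\in\mathcal S}w^\top s\le\lambda\,w^\top\mathbb E\operatorname{abs}(v)\le w^\top\bar x,$$
a contradiction.

Hence some affine rule $\bar x+\sum_jz_jv^j$ is nonanticipative and feasible on $[-1,1]^N$. Under every law in $\mathcal P(1)$, its expected cost equals that of $x$ under the law of $\lambda\zeta$. The latter law belongs to $\mathcal P(\lambda)$. ∎

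Together with (2.2), this gives the elementary bound $\Lambda\le N$.

## 3 The Upper Bound on the Loss

The proof represents the numbers $a_j$ by dual solutions and looks for a block of parameters whose dual solutions are well predicted by earlier ones. A determinant potential finds this block. It is modeled on the potentials of online regression [1] and on Lewis's change of density [11].

### 3.1 A potential

For a random vector $X\in\mathbb R^n$ with finitely many values, define

$$\Psi(X)=\min\big\{-\ln|\det R|+\mathbb E|RX| : R\in\mathbb R^{n\times n},\ \|R\|\le1\big\}.$$

The minimum exists by compactness. After multiplying on the left by an orthogonal matrix, we may take the minimizer $R$ to be lower triangular with $0<R_{jj}\le1$.

**Lemma 3.1.** *The following statements hold.*

- *(a) $0\le\Psi(X)\le\mathbb E|X|$ and $|\Psi(X)-\Psi(X')|\le\mathbb E|X-X'|$.*
- *(b) If $X$ lies in a fixed subspace of dimension at most $k$, then $\mathbb E|RX|\le k$ and $\Psi(2X)\le\Psi(X)+k$.*
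- *(c) If $X^-$ consists of the first $n'$ coordinates of $X$, then $\Psi(X)\ge\Psi(X^-)+\sum_{j>n'}\ln(1/R_{jj})$.*

*Proof.* Part (a) is immediate from the definition.

For (b), let $\Pi$ be the orthogonal projector onto the image of the subspace under $R$. For $0<\tau<1$ put $R_\tau=(\mathrm{Id}-(1-\tau)\Pi)R$. Then $\|R_\tau\|\le1$, $R_\tau X=\tau RX$ and $|\det R_\tau|\ge\tau^k|\det R|$. Optimality of $R$ gives $(1-\tau)\mathbb E|RX|\le k\ln(1/\tau)$, and letting $\tau\uparrow1$ proves the first claim. Using $R_{1/2}$ for $2X$ proves the second.

For (c), the leading $n'\times n'$ block $R^-$ of $R$ satisfies $\|R^-\|\le1$ and $|R^-X^-|\le|RX|$. ∎

### 3.2 The smallest impulse cost

**Lemma 3.2.** *Let $N$ be a power of two, let $d\ge1$, and let $v$ be a response with $\mathbb E\|v\|_1\le1$. Put $\ell_t=\|v_t\|_1$ and $\rho=\sum_j\mathbb E\ell_{t(j)}$. If $\bar a\ge\max\{d/N,\max_ja_j\}$, then*

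$$N\min_ja_j\lesssim\rho+\sqrt{dN}\,\big(\bar a^{1/4}+(\log2d)^{-1/4}\big).$$

*Proof.* By (2.2), $a_j\le1$. This settles the case $N\le d$, and otherwise allows us to assume $\bar a\le1$.

Let $K$ be the largest power of two not exceeding $\min\{\bar a^{-1/2},\sqrt{\log2d}\}$. Then $K\le\sqrt{N/d}$, so $n=N/K$ is a power of two and $n\ge d$. It suffices to find a set $J$ of $n$ indices with

$$\sum_{j\in J}a_j\lesssim\beta:=\frac{\rho+\sqrt{dn}}{K}. \tag{3.1}$$

Note that $\sqrt n\lesssim\beta$, because $K\lesssim\sqrt d$.

*Step 1: dual solutions.* By linear programming duality, for each $j$ there are multipliers $y^j_t$, $t(j)\le t\le T$, with the following properties. The vectors
$$e^j_t=C_t^\top y^j_t+B_{t+1}^\top y^j_{t+1}$$
satisfy $\|e^j_t\|_\infty\le1$, where terms with index $T+1$ are zero. The vector $f^j\in\mathbb R^N$ with blocks $f^j_{[t]}=D_t^\top y^j_t$ for $t\ge t(j)$, and zero blocks before, satisfies $f^j_j=a_j$.

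For $t(k)\ge t(j)$, the tails of $\pm y^j$ are dual feasible for $a_k$. Hence $\|f^j\|_\infty\le\bar a$.

For $t\ge t(j)-1$ put $U^0_j(t)=-(y^j_{t+1})^\top B_{t+1}v_t$. Then $U_j^0(T)=0$, and (2.1) gives
$$U^0_j(t)-U^0_j(t-1)=\zeta_{[t]}^\top f^j_{[t]}+\delta_j(t),\qquad \delta_j(t):=-v_t^\top e^j_t,\qquad|\delta_j(t)|\le\ell_t .$$
Let $Z_t=\mathbb E[\|v\|_1\mid\mathcal F_t]$. Summing the increments after stage $t$ and conditioning on $\mathcal F_t$ yields $|U^0_j(t)|\le Z_t$. Summing all increments then yields $|\zeta^\top f^j|\le2\max_tZ_t$. Doob's inequality gives $\mathbb P(\max_tZ_t>\theta)\le1/\theta$, so $\mathbb E\sqrt{\max_tZ_t}\lesssim1$. By Lemma 2.1,

$$\mathbb E\max_j|\zeta^\top f^j|^2\lesssim1,\qquad\text{and in particular}\qquad|f^j|\lesssim1. \tag{3.2}$$

*Step 2: removing a part of low rank.* Put $m=\lceil\sqrt{2d}\,\rceil\le2\sqrt d$ and $\varepsilon=\kappa/K$, where $\kappa$ is a large absolute constant. Then $\varepsilon\sqrt{\log m}\ge\kappa/\sqrt2$ and $\varepsilon^2/\bar a\ge\kappa^2$. By Lemma 2.2 and (3.2), a maximal $\varepsilon$-separated subset of $\{f^j\}$ has fewer than $m$ elements.

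Write $f^j=g^j+h^j$, where $g^j$ belongs to this subset and $|h^j|\le\varepsilon$. Grouping the indices by the value of $g^j$ and applying the Cauchy–Schwarz inequality gives

$$\sum_j|g^j_j|\lesssim\sqrt{mN}\lesssim\sqrt{dn}. \tag{3.3}$$

The last step uses $mK\lesssim d$.

Define $U_j(t)=U^0_j(t)-\sum_{s\le t}\zeta_{[s]}^\top g^j_{[s]}$. Then

$$U_j(t)-U_j(t-1)=\zeta_{[t]}^\top h^j_{[t]}+\delta_j(t),\qquad t\ge t(j). \tag{3.4}$$

For each $t$, the vector $(U_j(t))_{j:\,t(j)\le t}$ is a linear function of $B_{t+1}v_t$ and of fewer than $m$ scalars. It therefore lies in a fixed subspace of dimension at most $d+m\le3d$.

*Step 3: choosing a block.* Divide the indices into consecutive blocks $J_1,\dots,J_K$ of size $n$. Let $i(k)$ be the block containing $k$. Let $p_i$ and $q_i$ be the stages of the first and last indices of $J_i$. Put $\gamma=dK/\sqrt n$ and
$$X_i=\big(\gamma\,2^{\,i(k)-i}\,U_k(q_i)\big)_{k\le in}.$$
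Let $R^{(i)}$ be the triangular minimizer for $\Psi(X_i)$, and put $\Delta_i=\sum_{j\in J_i}\ln(1/R^{(i)}_{jj})\ge0$.

Let $X_i^-$ consist of the first $(i-1)n$ coordinates of $X_i$. The squares of the weights $2^{i(k)-i}$ sum to at most $4n/3$. For $i\ge2$, (3.4) therefore gives
$$\mathbb E|2X_i^--X_{i-1}|\lesssim dK\Big(\varepsilon+\sum_{q_{i-1}<t\le q_i}\mathbb E\ell_t\Big).$$
By Lemma 3.1, $\Delta_1\le\Psi(X_1)$, and for $i\ge2$,
$$\Delta_i\le\Psi(X_i)-\Psi(X_{i-1})+3d+\mathbb E|2X_i^--X_{i-1}| .$$
The bounds $|U^0_k(t)|\le Z_t$ and $|g^k|\lesssim1$ give $\Psi(X_K)\le\mathbb E|X_K|\lesssim dK$. Since $K\varepsilon=\kappa$, summation yields $\sum_i\Delta_i\lesssim dK$.

Put $Y_i=\sum_{t=p_i}^{q_i}\ell_t$. A stage $t$ lies in at most $2+r_t/n$ of the intervals $[p_i,q_i]$, because all but two of the corresponding blocks lie entirely in that stage. Thus $\sum_i\mathbb EY_i\le2+\rho/n$.

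We now apply Markov's inequality to a uniformly chosen $i$, using (3.3) and $n\ge d$. It gives one block $J=J_i$ for which

$$\Delta_i\lesssim d,\qquad\sqrt{dn}\;\mathbb EY_i\lesssim\beta,\qquad\sum_{j\in J}\mathbb E\ell_{t(j)}\lesssim\beta,\qquad\sum_{j\in J}|g^j_j|\lesssim\beta. \tag{3.5}$$

Fix this $i$ and drop it from $p,q,X,R,Y,\Delta$. We estimate
$$Q=\sum_{j\in J}\zeta_jU_j(q)$$
in two ways.

*Step 4: $Q=O_P(\beta)$.* Pad vectors and matrices with zeros to dimension $N$, and let $\Pi_J$ be the coordinate projector onto $J$. For $k\le in$ put $\omega_k=2^{i(k)-i}$ and $s_k=\max\{p,t(k)\}-1$. By (3.4), $X/\gamma=u+u'+u''$, where
$$u_k=\omega_kU_k(s_k),\qquad u'_k=\omega_k\sum_{s_k<t\le q}\zeta_{[t]}^\top h^k_{[t]},\qquad u''_k=\omega_k\sum_{s_k<t\le q}\delta_k(t).$$

We first claim that every deterministic lower triangular matrix $S=\Pi_JS$ with $\|S\|\le2$ satisfies

$$\zeta^\top Su=O_P(\sqrt n). \tag{3.6}$$

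For $\theta\ge1$, put $\hat u_k=u_k\mathbf 1\{Z_{s_k}\le\theta\}$. Then $\mathbb P(\hat u\ne u)\le1/\theta$ and $\mathbb E|\hat u|^2\lesssim\theta^2n$. If $j\in J$ and $k\le j$, then $s_k<t(j)$. So $(S\hat u)_j$ is $\mathcal F_{t(j)-1}$-measurable, and the variables $\zeta_j(S\hat u)_j$ are orthogonal. Their sum has second moment $\mathbb E|S\hat u|^2\lesssim\theta^2n$, which proves (3.6).

Now take $S=\Pi_J(\mathrm{Id}-R)$. The rows of $R$ have norm at most one, so
$$\mathbb E|S^\top\zeta|^2=\|S\|_F^2\le2\sum_{j\in J}(1-R_{jj})\le2\Delta\lesssim d .$$
We have the identity
$$Q=\gamma^{-1}\zeta^\top\Pi_JRX+\zeta^\top Su+(S^\top\zeta)^\top(u'+u'').$$

The vector $\Pi_JRX$ lies in a fixed subspace of dimension at most $3d$, and the projection of $\zeta$ onto that subspace has norm $O_P(\sqrt d)$. Also $\mathbb E|RX|\le3d$ by Lemma 3.1(b). The first term is therefore $O_P(d^{3/2}/\gamma)=O_P(\beta)$.

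The second term is covered by (3.6). For the third, $\mathbb E|u'|^2\lesssim n\varepsilon^2$ and $|u''|\lesssim\sqrt n\,Y$. It is therefore $O_P(\sqrt{dn}\,(\varepsilon+\mathbb EY))=O_P(\beta)$.

*Step 5: $Q=\sum_{j\in J}h^j_j+O_P(\beta)$.* Write $Q=\zeta^\top\Pi_J(u+u'+u'')$, and note that $s_j=t(j)-1$ for $j\in J$.

The term with $u$ is $O_P(\sqrt n)$ by (3.6). The term with $u'$ is a quadratic form in $\zeta$ with mean $\sum_{j\in J}h^j_j$ and variance at most $2n\varepsilon^2$. In the term with $u''$, the part $\sum_{j\in J}\zeta_j\delta_j(t(j))$ is $O_P(\beta)$ by (3.5). What remains is

$$\sum_{p<t\le q}\ \sum_{j\in J:\,t(j)<t}\zeta_j\delta_j(t). \tag{3.7}$$

For each $t$, the inner indices form an initial segment of $J$. Split this segment according to the binary expansion of its length, longest piece first. This produces dyadic subintervals of $J$, at most one of each length.

A given interval $I$ is used during a set of consecutive stages $(p_I,q_I]$, and $t(j)\le p_I$ for $j\in I$. Put
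$$W_I=\Big(\sum_{p_I<t\le q_I}\delta_j(t)\Big)_{j\in I},\qquad H_I=\big(h^j_k\,\mathbf 1\{p_I<t(k)\le q_I\}\big)_{j\in I,\ k\le N}.$$
By (3.4), $W_I+H_I\zeta=(U_j(q_I)-U_j(p_I))_{j\in I}$. This vector lies in a fixed subspace of dimension at most $6d$. With $P_I$ the orthogonal projector onto that subspace, (3.7) equals
$$\sum_I(P_I\zeta_I)^\top W_I-\sum_I\zeta_I^\top(\mathrm{Id}-P_I)H_I\zeta .$$

The second sum contains only monomials $\zeta_j\zeta_k$ with $t(j)<t(k)$, and each of them occurs for at most one $I$. Its second moment is at most $\sum_I\|H_I\|_F^2\le n\varepsilon^2$.

Since $|W_I|\le\sqrt{|I|}\sum_{p_I<t\le q_I}\ell_t$, the first sum has absolute value at most $Y\Gamma$, where
$$\Gamma=\sum_{s=1,2,4,\dots,n/2}\sqrt s\,\max_{|I|=s}|P_I\zeta_I| .$$
An orthogonal projector $P$ of rank $k$ satisfies $\mathbb E|P\zeta|^4\le3k^2$, and there are at most $n/s$ intervals of length $s$. Hence
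$$\mathbb E\Gamma\lesssim\sum_s\sqrt{sd}\,(n/s)^{1/4}\lesssim\sqrt{dn}.$$
By (3.5), $Y\Gamma=O_P(\beta)$, which completes this step.

Steps 4 and 5 show that the deterministic number $\sum_{j\in J}h^j_j$ is $\lesssim\beta$. Since $a_j=g^j_j+h^j_j$, the last bound in (3.5) gives (3.1). ∎

### 3.3 The main estimate

**Theorem 3.1.** *There is an absolute constant $\kappa_0$ such that, for $1\le r,d\le N$, every instance of (1.1) with $r_t\le r$ and $\operatorname{rank}B_t\le d$ satisfies*
$$V(1)\le V_{\rm aff}\le V\big(\kappa_0\,\psi(N,r,d)\big).$$

*Proof.* By Lemma 2.4, (2.2) and scaling, it suffices to show that $\alpha:=\sum_ja_j\lesssim\psi$ whenever a response has $\mathbb E\|v\|_1=1$. Since $d\le\psi$, we may assume $\alpha\ge d$.

Rank the $a_j$ in decreasing order. For each power of two $M$ with $2M\le N$, let $G_M$ be the set of indices of ranks $M,\dots,2M-1$. Delete all other parameters from (2.1), and replace $v$ by its conditional expectation given $(\zeta_j)_{j\in G_M}$. This is a response for the smaller system. No $\mathbb E\|v_t\|_1$ increases, and the remaining $a_j$ are unchanged.

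Lemma 3.2 applies with $\bar a=\alpha/M$ and gives
$$M\min_{j\in G_M}a_j\lesssim\sum_{j\in G_M}\mathbb E\|v_{t(j)}\|_1+\sqrt d\,(M\alpha)^{1/4}+\frac{\sqrt{dM}}{(\log2d)^{1/4}} .$$
The $a_j$ of ranks $2M,\dots,4M-1$ sum to at most twice the left side, and the largest $a_j$ is at most one. The sets $G_M$ are disjoint, so summing over $M$ yields
$$\alpha\lesssim r+\sqrt d\,(N\alpha)^{1/4}+\frac{\sqrt{dN}}{(\log2d)^{1/4}} .$$
If the middle term is the largest, then $\alpha\lesssim d^{2/3}N^{1/3}$. In every case $\alpha\lesssim\psi$. ∎

## 4 Examples Attaining the Bound

### 4.1 An example with a limited carry-over

The examples charge the $\ell_\infty$ norm of a vector $\pi\in\mathbb R^k$ through the linear program

$$\|\pi\|_\infty=\min\Big\{\sum_\sigma x_\sigma:\ \sum_\sigma x_\sigma\sigma=\pi,\ x\ge0\Big\},\qquad\sigma\in\{-1,1\}^k. \tag{4.1}$$

Free variables are written as differences of nonnegative ones, which does not increase any rank.

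Let $d_0$ be the largest power of two not exceeding $\max\{1,d/3\}$. Put
$$L=\Big\lfloor\max\Big\{\Big(\frac N{d_0}\Big)^{2/3},\ \frac{N}{d_0\sqrt{\log2d_0}}\Big\}\Big\rfloor,\qquad K=\Big\lfloor\min\big\{\sqrt L,\sqrt{\log2d_0}\big\}\Big\rfloor .$$
Then $KLd_0\le N$ and $K-1\le\log d_0$. For $0\le s<K$, let $E_s\subset\mathbb R^{d_0}$ be the subspace of dimension $2^{-s}d_0$ given by Lemma 2.3. In particular $E_0=\mathbb R^{d_0}$.

**Example.** There are $K$ periods. Each has $Ld_0$ stages with one parameter per stage, and any remaining parameters are placed in extra stages and left unused. Period $i$ accumulates an imbalance $G_i\in\mathbb R^{d_0}$, each coordinate of which is the sum of its own $L$ parameters.

At the end of period $i$ the planner chooses a carry-over
$$\xi_i\in E_{i-1}\times\dots\times E_0\times\{0\}^{K-i}\subset(\mathbb R^{d_0})^K$$
and pays $\|\pi_i\|_\infty$, where $\xi_0=0$ and
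$$\pi_i=\xi_{i-1}+(0,\dots,0,G_i,0,\dots,0)-\xi_i ,$$
with $G_i$ in block $i$. At the end of period $K$ the planner also pays $\|\pi_{K+1}\|_\infty$, where $\pi_{K+1}=\xi_K$. All payments are modeled by (4.1).

Thus older imbalances must be carried in smaller subspaces. Consecutive stages share the $d_0$ running sums and fewer than $2d_0$ coordinates of the carry-over. If $d\le2$, then $K=1$ and they share only one running sum. In both cases $\operatorname{rank}B_t\le d$. The recourse is relatively complete, because (4.1) is always feasible.

### 4.2 The lower bound

**Theorem 4.1.** *For $1\le r,d\le N$ there is an instance with parameters $(N,r,d)$ and relatively complete recourse such that*
$$V(\lambda)=\lambda V(1)>0\ \text{ for all }\lambda>0,\qquad V_{\rm aff}\gtrsim\psi(N,r,d)\,V(1).$$
*Together with Theorem 3.1, this proves (1.3).*

*Proof.* Both instances used below are homogeneous, which gives $V(\lambda)=\lambda V(1)$. Their values are positive, because a nonzero imbalance forces a payment.

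*Affine rules.* In the example, every feasible policy satisfies
$$\sum_{i=1}^{K+1}\pi_i=G:=(G_1,\dots,G_K).$$
Write the payment variables of an affine rule as $x^0_{i\sigma}+\sum_jz_jx^j_{i\sigma}$. For each parameter $j$ that is used, $\sum_{i,\sigma}x^j_{i\sigma}\sigma$ is a coordinate vector. Hence $\sum_{i,\sigma}|x^j_{i\sigma}|\ge1$. Nonnegativity on the box forces $x^0_{i\sigma}\ge\sum_j|x^j_{i\sigma}|$. The expected cost is $\sum_{i,\sigma}x^0_{i\sigma}$, so

$$V_{\rm aff}\ge KLd_0. \tag{4.2}$$

*A nonlinear policy.* Let $G_{k,s}$ be obtained from $G_k$ by moving each coordinate toward zero by $2s\sqrt L$, stopping at zero. For $k\le i$, take block $k$ of $\xi_i$ to be an $\ell_\infty$-nearest point of $E_{i-k}$ to $G_{k,i-k}$, with ties broken by least Euclidean norm. Let $\eta_{k,s}$ be the $\ell_\infty$ distance from $G_{k,s}$ to $E_s$.

Block $i$ of $\pi_i$ is zero, and $\|G_{k,s}-G_{k,s+1}\|_\infty\le2\sqrt L$. One payment therefore reduces all the old imbalances at once. The total cost is at most

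$$2K\sqrt L+\|G\|_\infty+2\sum_{k=1}^K\sum_{s=0}^{K-1}\eta_{k,s}. \tag{4.3}$$

Fix any law in $\mathcal P(1)$. By the Azuma–Hoeffding inequality, each coordinate $g$ of $G$ satisfies $\mathbb P(|g|>\theta)\le2e^{-\theta^2/(2L)}$. Also $|g|\le L$. Hence
$$\mathbb E\|G\|_\infty\lesssim\min\big\{L,\sqrt{L\log(2Kd_0)}\big\}\lesssim K\sqrt L .$$
The same tail bound gives
$$\mathbb E\big(|g|-2s\sqrt L\big)_+^2\le2e^{-2s^2}\int_0^\infty2\theta e^{-\theta^2/(2L)}\,d\theta=4Le^{-2s^2}.$$
So $\mathbb E|G_{k,s}|\le2\sqrt{d_0L}\,e^{-s^2}$, and Lemma 2.3 yields
$$\mathbb E\eta_{k,s}\lesssim\sqrt{(1+s)2^sL}\;e^{-s^2}.$$
These bounds are summable in $s$, so (4.3) gives $V(1)\lesssim K\sqrt L$. With (4.2) and $d_0\asymp d$,
$$\frac{V_{\rm aff}}{V(1)}\gtrsim d_0\sqrt L\gtrsim d^{2/3}N^{1/3}+\frac{\sqrt{dN}}{(\log2d)^{1/4}} .$$

*The term $r$.* In a second instance, reveal $r$ parameters in one stage, charge their $\ell_\infty$ norm through (4.1), and leave the other parameters unused. The argument for (4.2) gives $V_{\rm aff}\ge r$, while $V(1)=1$. Whichever instance has the larger ratio proves the theorem. ∎

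### 4.3 Comparisons and discussions

The remedy mentioned in [12] is to describe the ambiguity set with an auxiliary vector $u$, as in [16], and to let the rules be affine in $(z,u)$. The next result limits this remedy when the description is fixed before the program data. The proof is a standard comparison of trace and rank.

**Theorem 4.2.** *Fix an ambiguity set for $(z,u)\in\mathbb R^N\times\mathbb R^k$ with compact support. Suppose that it contains a law $\mathbb P$ under which $z$ is uniform on $\{-1,1\}^N$, and put $m=N+k+1$. Then there is an instance with $r=d=1$ in which the optimal value over rules affine in $(z,u)$ exceeds $V(\lambda)$ for every $\lambda\le\sqrt{N/(8\ln m)}$.*

*Proof.* For $\sigma\in\{-1,1\}^N$, consider the instance that accumulates $\sigma^\top z$ one parameter at a time. Its only cost is a final variable $s$, subject to $s-s'=\sigma^\top z-N/2$ and $s,s'\ge0$. For the stated $\lambda$, the Azuma–Hoeffding inequality gives
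$$V(\lambda)\le\int_{N/2}^\infty e^{-\theta^2/(2\lambda^2N)}\,d\theta\le2\lambda^2e^{-N/(8\lambda^2)}\le\frac{N}{4m\ln m}<\frac N{2m}.$$

Suppose that every $\sigma$ admitted a feasible rule, affine in $(z,u)$, with worst-case cost below $N/(2m)$. On the vertices of the box put $\phi_\sigma(z)=\mathbb E_{\mathbb P}[s\mid z]$. These functions are nonnegative and satisfy $\phi_\sigma(\sigma)\ge N/2$. They lie in the span of the constant function and the coordinates of $z$ and $\mathbb E_{\mathbb P}[u\mid z]$.

The nonnegative matrix $(2^{-N}\phi_\sigma(z))_{\sigma,z}$ therefore has rank at most $m$ and trace at least $N/2$. Its row sums are below $N/(2m)$, and hence so are the moduli of its eigenvalues. This makes the trace less than $N/2$, a contradiction. ∎

For fixed $r$ and $d$, Theorem 3.1 shows that plain affine rules already achieve the factor $O(\sqrt N)$. They are thus within $O(\sqrt{\log N})$ of every lifting of this kind with polynomially many auxiliary variables.

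The proof of Theorem 3.1 uses only three properties of the ambiguity set: the support lies in the box, the mean is its center, and the law of independent endpoints is admissible. So (1.3) is unchanged if the stages are required to be independent. It also survives additional moment constraints, magnified along with the box, that this law satisfies. The second-moment bounds in the numerical example of [12] are of this kind.

We have not optimized the absolute constants. The instances of Theorem 4.1 have $O(N)$ variables for fixed $r$ and $d$, but (4.1) makes their size at least exponential in $r$ or $d$. The sharp order among programs whose size is also polynomial in $r$ and $d$ is not determined here.

## References

[1] K.S. Azoury, M.K. Warmuth, Relative loss bounds for on-line density estimation with the exponential family of distributions, *Mach. Learn.* 43 (2001) 211-246.

[2] A. Ben-Tal, A. Goryashko, E. Guslitzer, A. Nemirovski, Adjustable robust solutions of uncertain linear programs, *Math. Program.* 99 (2004) 351-376.

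[3] A. Ben-Tal, A. Nemirovski, On tractable approximations of uncertain linear matrix inequalities affected by interval uncertainty, *SIAM J. Optim.* 12 (2002) 811-833.

[4] D. Bertsimas, V. Goyal, On the power and limitations of affine policies in two-stage adaptive optimization, *Math. Program.* 134 (2012) 491-531.

[5] D. Bertsimas, D.A. Iancu, P.A. Parrilo, Optimality of affine policies in multistage robust optimization, *Math. Oper. Res.* 35 (2010) 363-394.

[6] A.Yu. Garnaev, E.D. Gluskin, On widths of the Euclidean ball, *Soviet Math. Dokl.* 30 (1984) 200-204.

[7] B.S. Kashin, Diameters of some finite-dimensional sets and classes of smooth functions, *Math. USSR-Izv.* 11 (1977) 317-333.

[8] D. Kuhn, W. Wiesemann, A. Georghiou, Primal and dual linear decision rules in stochastic and robust optimization, *Math. Program.* 130 (2011) 177-209.

[9] V. Leclère, When is affine recourse universally exact in two-stage robust linear programs?, arXiv:2612.13389, 2026.

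[10] M. Ledoux, M. Talagrand, *Probability in Banach Spaces*, Springer, Berlin, 1991.

[11] D.R. Lewis, Finite dimensional subspaces of $L_p$, *Studia Math.* 63 (1978) 207-212.

[12] B. Li, J. Sun, K.L. Teo, C. Yu, M. Zhang, A distributionally robust approach to a class of three-stage stochastic linear programs, *Pac. J. Optim.* 15 (2019) 219-236.

[13] K. Murthy, D. Padmanabhan, Optimality of affine policies in distributionally robust constrained linear control, arXiv:2612.05120, 2026.

[14] M. Talagrand, *Upper and Lower Bounds for Stochastic Processes*, Springer, Berlin, 2014.

[15] S. Thomä, G. Walther, M. Schiffer, Designing tractable piecewise affine policies for multi-stage adjustable robust optimization, arXiv:2207.00403, 2022.

[16] W. Wiesemann, D. Kuhn, M. Sim, Distributionally robust convex optimization, *Oper. Res.* 62 (2014) 1358-1376.
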